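# Pac-learning Recursive Logic Programs: Complete and Sampled Example Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen showed that several small classes of recursive function-free programs are cryptographically hard to learn from random examples. In his constructions no subgoal is ever labeled. We ask how much of the hardness survives when subgoals are labeled.

If each random description comes with the labels of all its goals, then predicting constant-depth determinate or constant-locality programs, with any number of clauses and recursive calls, is equivalent to predicting boolean DNF. Two clauses already attain this bound, but only by looping: loop-free programs with a constant number of clauses become polynomially predictable.

If each description comes with the label of just one uniformly chosen goal, then even loop-free programs with ten literals per clause body are hard to predict, assuming local pseudorandom generators. The same programs are learnable when all goals are labeled. Under this assumption, therefore, complete example sets are strictly more useful than uniform samples of them.

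## 1. Introduction

A recursive logic program classifies a fact by reducing it to other facts about the same predicate. Its intermediate results are thus things that a teacher could label. This sets recursive programs apart from circuits and automata, whose internal states are not instances of the target concept.

Our starting point is Cohen's analysis of recursion in Valiant's (1984) model. One constant-depth determinate clause with a constant number of closed recursive calls is learnable (Cohen, 1995a). Learning becomes cryptographically hard with many clauses, with many calls, or with locality in place of determinacy (Cohen, 1995b). Each of these hardness proofs labels only the initial goal of a long computation. Cohen closes by observing that FOIL is often trained on complete example sets, and suggests that these may be more powerful than random ones.

We ask how much of the difficulty is due to recursion itself, and how much to the missing labels. We keep an arbitrary distribution on descriptions and consider two ways of labeling them. A *complete example* labels every goal over the constants of a description. A *sampled example* labels one such goal, chosen uniformly.

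For complete examples we show that recursion adds nothing to the difficulty of the nonrecursive problem. A predictor for DNF yields a predictor for every class in Cohen's analysis, although the examples reveal neither the proofs of the true goals nor the order in which they are derived.

Sampled examples might seem nearly as good, since there are only polynomially many goals and each is labeled often. We show that they are not. Our proof constructs a program in which an event too rare to be observed is amplified, stage by stage, into a goal that cannot be predicted at all.

Section 2 gives definitions and a normal form. Section 3 presents two classes that are learnable from complete examples. Section 4 proves the hardness result for sampled examples, and Section 5 proves the equivalence with DNF. We then discuss related work, summarize, and conclude.

## 2. Background

### 2.1 Logic Programs

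We use the setting of Cohen (1995b). Programs are function-free and define one predicate $p$. Clauses contain no constants, and the variables in a head are distinct; an equality predicate may be supplied as background knowledge. All arities are bounded by a constant $a$.

The learner is given a *database* $DB$ of ground facts, and a *declaration* $Dec$ listing the permitted predicates and their input/output modes. A *description* $D$ is a further set of ground facts. The *goals* of $D$ are the ground atoms with predicate $p$ over the constants of $DB\cup D$. We write $V$ for a polynomial bound on their number. For a target program $P$, let

$$M(D)=\{g \text{ a goal of } D : DB\wedge D\wedge P\vdash g\}.$$

A variable of a body literal is an *input* if it occurs earlier in the clause, and an *output* otherwise. A clause is *determinate* if, in every $DB\cup D$, the inputs of each literal allow at most one binding of its outputs. Head variables have *depth* zero, and an output is one deeper than the deepest input of its literal (depth one if there are no inputs). A literal with predicate $p$ is *recursive*. Recursion is *closed* if recursive literals have no outputs, and we assume this of all determinate programs.

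Join two body literals when they share a variable that is not in the head. The connected components are the *locales* of the clause, and the clause is *$k$-local* if each has at most $k$ literals.

Every depth-$d$ determinate clause is equivalent to a $k$-local one, with $k=1+a+\dots+a^d$ (compare Cohen, 1995b, Section 3.3). To see this, give each literal a private copy of the literals that directly or indirectly bind its inputs. Determinacy forces the copies to agree. It therefore suffices to prove upper bounds for local programs.

A goal $g$ *calls* $g'$ if some ground instance of a clause has head $g$, contains the recursive literal $g'$, and has all its nonrecursive literals in $DB\cup D$. A target is *loop-free* if this relation is acyclic for every description that can occur. The learner is not told the calling order.

### 2.2 Two Models of Learnability

Descriptions are drawn independently from an unknown, arbitrary distribution.

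A *complete example* is a pair $(D,M(D))$. A class is *predictable from complete examples* if one algorithm, given $DB$, $Dec$ and such examples, outputs with probability at least $1-\delta$ a hypothesis $H$ with $\Pr[H(D)\neq M(D)]\le\epsilon$. The algorithm and its hypothesis must run in time polynomial in $1/\epsilon$, $1/\delta$, and bounds on the sizes of $DB$, $Dec$, the descriptions and the target. The hypothesis need not be a logic program.

A *sampled example* consists of $D$, a uniformly chosen goal $g$ of $D$, and the bit $[g\in M(D)]$. Predictability from sampled examples is defined in the same way, with error measured on a fresh sampled example. This is Cohen's polynomial predictability, restricted to distributions whose instance fact is uniform given the description.

Completeness here is relative to a description. FOIL's complete sets contain all examples up to some size, and correspond to a description that lists all objects up to that size.

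### 2.3 A Normal Form

**Lemma 1** *Fix $a$ and $k$. Given $DB$ and $Dec$, there is a polynomial-time map $x(D,g,Z)\in\{0,1\}^N$, where $g$ is a goal and $Z$ is a set of goals, with the following properties. The map is monotone in $Z$. For every $k$-local program with $r$ clauses, there is a monotone DNF $\phi$ with $r+1$ terms such that $M(D)$ is the least fixed point of*

$$T_\phi(Z)=\{g:\phi(x(D,g,Z))=1\}.$$

**Proof:** Up to renaming there are polynomially many possible locales. Give each a coordinate, equal to 1 if the locale is satisfiable in $DB\cup D\cup Z$ when the head is bound to $g$. Add one coordinate for the condition $g\in DB\cup D$.

Distinct locales share only head variables, so a clause body is a conjunction of coordinates. Let $\phi$ have one term for each clause and one for the added coordinate. Then $T_\phi$ is the immediate consequence operator of the program. ∎

## 3. Programs That Are Learnable From Complete Examples

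Both results in this section use Occam's razor (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1987). It suffices to find a consistent hypothesis whose length is bounded by a polynomial independent of the sample size.

### 3.1 Programs With Short Clauses

The first result is essentially due to De Raedt and Džeroski (1994). We include it for comparison with Section 4.

**Theorem 2** *For every constant $s$, programs with at most $s$ literals in each clause body are predictable from complete examples.*

**Proof:** List the polynomially many such clauses, and keep those that are true in $DB\cup D\cup M(D)$ for every example. The target's clauses survive, so the surviving program derives all of $M(D)$. On a training example it derives nothing more, because $DB\cup D\cup M(D)$ is a model of it. ∎

### 3.2 Programs With Few Clauses

**Theorem 3** *For all constants $k$ and $s$, loop-free $k$-local programs with at most $s$ clauses are predictable from complete examples. The clauses may have any length and any number of recursive literals.*

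**Proof:** By distributivity, the formula $\phi$ of Lemma 1 is a conjunction of monotone disjunctions, each of at most $s+1$ coordinates. Let $\psi$ be the conjunction of all such disjunctions that hold on $x(D,g,M(D))$ for every example and every $g\in M(D)$. Those of $\phi$ are among them, so $\psi$ implies $\phi$.

Let $H(D)$ be the *greatest* fixed point of $T_\psi$. It is computed by iterating downward from the set of all goals.

We have $H(D)\subseteq T_\phi(H(D))$. If $H(D)\setminus M(D)$ were nonempty, it would contain a goal that calls no other member of it, since the target is loop-free. That goal would follow in one step from $M(D)$, a contradiction. Hence $H(D)\subseteq M(D)$.

On a training example $M(D)\subseteq T_\psi(M(D))$, and so $M(D)\subseteq H(D)$. Thus $H$ is consistent. ∎

Theorem 3 covers the programs constructed in Theorems 4, 5 and 6 of Cohen (1995b). In particular, his cryptographically hard local clause becomes easy.

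## 4. Cryptographic Hardness for Sampled Examples

We now show that Theorem 2 fails for sampled examples. We use the following standard assumption (Goldreich, 2000; Ishai, Kushilevitz, Ostrovsky, & Sahai, 2008).

**Assumption (local generators).** For every constant $c$ there are a constant $\ell$ and functions $G:\{0,1\}^n\to\{0,1\}^{n^c}$, with each output bit depending on $\ell$ input bits, such that polynomial-size circuits have negligible advantage in distinguishing $G(\sigma)$, for uniform $\sigma$, from a uniform string.

**Theorem 4** *Consider the loop-free, depth-1 determinate programs over unary predicates in which each clause body has at most ten literals, at most four of them recursive. If local generators exist, this class is not predictable from sampled examples.*

A natural way to hide a computation from an observer of one intermediate value is to mask every value with secret random bits. Here, however, the program is a deterministic function of a visible description. The masks would have to be computed, and that computation would be observed as well. Most of the proof is devoted to breaking this circle.

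**Proof:** Suppose a predictor exists. Choose $c_0$ so that it uses at most $q=n^{c_0}$ examples when $\delta=1/10$ and its other parameters are at most $n^3$. Put $c=2c_0+3$, take the corresponding generator $G$ with $\ell\ge2$, and put $\alpha=2^{-\ell}$. Constants may depend on $c$, and $n$ is large.

We describe the targets as *networks*. A network is an acyclic collection of gates. Each gate $v$ has a seed $\sigma_v\in\{0,1\}^n$ and a nonempty list of *bundles*, each a set of at most four earlier gates. An input gives each gate a *block*, which is a set of literals over $n$ boolean variables. The gate *fires* if its seed falsifies every literal in its block. Its value is

$$y_v=[v\text{ fires}]\ \vee\bigwedge_{\text{bundles } C \text{ of } v}\ \bigvee_{v'\in C}y_{v'}. \tag{1}$$

To obtain a program, use the gates as constants and put $is_v(v)$ in $DB$ for each $v$. The description contains $lit_\lambda(v)$ for each literal $\lambda$ in the block of $v$. For each gate $v$, each of its bundles $\{v_1,\dots,v_i\}$, and each literal $\lambda$ true under $\sigma_v$, include the clause

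$$p(Y)\leftarrow is_v(Y)\wedge lit_\lambda(Y)\wedge is_{v_1}(Z_1)\wedge p(Z_1)\wedge\dots\wedge is_{v_i}(Z_i)\wedge p(Z_i).$$

This program belongs to the class in the theorem. By induction, $p(v)\in M(D)$ exactly when $y_v=0$. Neither $DB$ nor $Dec$ depends on the seeds.

We need two lemmas. The first supplies the blocks.

**Lemma 5** *For each seed $\sigma$ there are distributions $\mathrm{Idle}_\sigma$ and $\mathrm{Active}_\sigma$ on blocks of at most $\ell$ literals, and there is a distribution $\mathrm{Null}$ independent of $\sigma$, with these properties.*

1. *A gate with seed $\sigma$ never fires on an idle block, and fires with probability $\alpha$ on an active block.*
2. *For uniform $\sigma$, polynomial-size circuits have advantage $O(q^2/n^c)$ in distinguishing $q+1$ idle and $q+1$ active blocks from $2q+2$ null blocks.*

**Proof of lemma:** Append a constant-0 output and a constant-1 output to $G$, both regarded as reading the first $\ell$ variables. To *encode* an output position $e$, choose a uniform assignment $\pi$ to the variables it reads. If that output is 1 on $\pi$, the block consists of the $\ell$ literals falsified by $\pi$. Otherwise it is a fixed complementary pair of literals. The gate then fires with probability $\alpha\,G(\sigma)_e$.

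Let $\mathrm{Idle}_\sigma$ encode a uniform position with $G(\sigma)_e=0$, and let $\mathrm{Active}_\sigma$ encode a uniform position with $G(\sigma)_e=1$. Let $\mathrm{Null}$ encode a uniform position. Property 1 follows.

The first two distributions can be sampled from the string $G(\sigma)$ alone. At negligible cost we may therefore replace its original $n^c$ bits by uniform ones. Except with probability $O(q^2/n^c)$, the positions drawn are then distinct and avoid the two appended outputs. Given this event they form, by symmetry, a uniform tuple of distinct positions. The same is true for null blocks. ∎

A *scenario* assigns to each gate $v$ an *intended value* $\hat y_v$ and one of three *types*: idle, quiet, or firing. Quiet and firing gates are called *active*. Put

$$\zeta_v=[v\text{ is firing}]-\alpha\,[v\text{ is active}].$$

The second lemma is unconditional. Its last part says that an active gate is firing with probability about $\alpha$, even given any one value and the types of all later gates.

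**Lemma 6** *There are a network with $V=n(\log n)^{O(1)}$ gates and $(\log n)^{O(1)}$ bundles per gate, a distinguished gate, and a distribution on scenarios, such that:*

1. *The intended value of the distinguished gate is a fair coin.*
2. *With probability at least $1-n^{-c}$, the intended values satisfy (1) when exactly the gates of firing type fire.*
3. *The gates can be ordered so that, writing $L_v$ for the types of the gates after $v$, for all gates $v$ and $w$,*
$$\sum_{L,\,y}\Big|\,\mathbf E\big[\zeta_v\cdot[L_v=L,\ \hat y_w=y]\big]\Big|\le n^{-c}.$$

**Proof of lemma:** The network computes from the bottom up, and scenarios will be drawn from the top down. A gate is idle unless we say otherwise. Set

$$\beta=\alpha^2,\qquad \eta=\beta/2,\qquad B=\lceil 8\eta^{-2}\ln(4n^c)\rceil,\qquad \theta=\frac{2(1-\eta)}{\eta B}.$$

*Banks and registers.* A *bank* over an alphabet has one gate for each letter. In state $z$ only the gate for $z$ is on, meaning that it has value 1. In state $\bot$ no gate is on. When needed, we add binary OR gates that compute, for each $z$, whether the state is a letter other than $z$. Each of these *helper* gates depends on that bank alone, and is off in state $\bot$.

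A *register* consists of three banks over $\mathbb Z_Q$, with $Q$ odd. The *codewords* for a message $m\in\mathbb Z_Q$ are the triples $(z,z+m,z+2m)$. Any two coordinates determine the codeword. The state $Y$ of a register is either $\bot$ in all three banks, or a codeword with at most one coordinate replaced by $\bot$. Its *weight* $|Y|\in\{0,2,3\}$ is the number of banks not in state $\bot$.

For $u\in[2,3]$, let $\Lambda(m,u)$ be the distribution that chooses a uniform codeword for $m$ and, with probability $3-u$, erases a uniform coordinate. Let $\Lambda(m,0)$ always give $\bot$. In both cases, whatever the message,

$$\text{each bank is a uniform letter with probability } u/3\text{, and is }\bot\text{ otherwise.} \tag{2}$$

*Stages.* A *stage* computes an output register $R$ over $\mathbb Z_Q$ from an input register $R'$ over $\mathbb Z_{Q'}$, where $Q'=4Q^2B+1$. The nonzero messages of $R'$ name the pairs $(Y,b)$, where $Y\ne\bot$ is a state of $R$ and $1\le b\le B$.

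Each gate $g$ of $R$ is the end of a chain $g^1,\dots,g^B=g$. Call the message $(Y,b)$ *good for $g^j$* if $g$ is on in $Y$ and $b\le j$. We arrange that

$$y_{g^j}=[g^j\text{ fires}]\ \vee\ y_{g^{j-1}}\ \vee\ [R'\text{ holds a message good for }g^j], \tag{3}$$

with the middle term omitted for $j=1$.

To do so, give $g^j$ one bundle for each codeword $(z_1,z_2,z_3)$ whose message is not good for it. The bundle contains $g^{j-1}$ and, for $i=1,2,3$, the helper saying that bank $i$ of $R'$ holds a letter other than $z_i$. If $R'$ holds a good message, every bundle has a helper that is on, because distinct codewords agree in at most one coordinate. If $R'$ holds any other message, or is $\bot$, some bundle has all three helpers off. This gives (3).

*The scenario in a stage.* Suppose the intended state $Y$ of $R$ has been drawn. If $Y=\bot$, then all gates of the stage are off and $R'$ is $\bot$.

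Otherwise, with probability $\eta$ we put the stage *in reserve* and set $b=1$. With the remaining probability we choose $b$ uniformly from $\{1,\dots,B\}$. The intended value of $g^j$ is 1 exactly when $g$ is on in $Y$ and $j\ge b$. We then draw the state of $R'$ from $\Lambda((Y,b),u)$, where $u$ is chosen as follows.

- If $|Y|=2$, let $g_1,g_2$ be the gates that are on in $Y$. Toss an independent coin with heads probability $\alpha$ for each of the $2B$ gates in their chains. Let $F_j$ indicate that the coins of both $g_1^j$ and $g_2^j$ are heads. For $j\ge b$ these two gates are active, and each is firing exactly when its coin is heads. Put
$$\tilde u=\begin{cases}\frac52+\theta\sum_{j=1}^B(F_j-\beta)&\text{in reserve,}\\[2pt] 2(1-F_b)&\text{otherwise.}\end{cases}$$
In reserve, let $u$ be the point of $[2,3]$ nearest to $\tilde u$. Otherwise let $u=\tilde u$. Define $\rho$ by $\mathbf E[u]=2\rho$.
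- If $|Y|=3$, no gate of the stage is active, and $u=3\rho$.

The number $\rho$ lies between $(1-\eta)(1-\beta)+\eta$ and $(1-\eta)(1-\beta)+3\eta/2$. Hence $3/4\le\rho\le1-\beta/2$, and in particular $3\rho\in[2,3]$. Taking $u=0$ when $Y=\bot$, we have in all cases

$$\mathbf E[u\mid Y]=\rho\,|Y|. \tag{4}$$

The intended values satisfy (3). If $u\ge2$, the message turns on the required chains at position $b$. If $Y\neq\bot$ and $u=0$, both chains fire at position $b$. No gate that is meant to be off is active.

When $|Y|=2$, we have $u\ne\tilde u$ only in reserve, and then $|u-\tilde u|\le\theta B\le2/\eta$. Hoeffding's inequality gives

$$\mathbf E|u-\tilde u|\le\eta\cdot\frac2\eta\cdot2e^{-1/(2\theta^2B)}\le4e^{-\eta^2B/8}\le n^{-c}. \tag{5}$$

*Towers.* Choose a constant $K$ with $6(1-\beta/2)^K\le6^{-2c}$. A *tower* has registers $R_0,\dots,R_K$, and a stage computing $R_{i-1}$ from $R_i$ for each $i$. The top register $R_0$ is over $\mathbb Z_1$, and the gate of its first bank is the output of the tower. Since $K$ is constant and $B=O(\log n)$, the tower and the alphabet $A$ of $R_K$ have polylogarithmic size.

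*The tree.* The network is a complete 6-ary tree of depth $\lfloor\log_6 n\rfloor$, with a bank over $A$ at every node. Each gate of a leaf has one empty bundle.

An internal node has one tower for each $z\in A$, whose output is the node's gate for $z$. Call the banks of its children $I_1,I_2,I_3,J_1,J_2,J_3$. In the bottom register of tower $z$, the gate for letter $z'$ in bank $i$ is the AND of gate $z$ of $I_i$ and gate $z'$ of $J_i$. An AND gate is given by two singleton bundles. The size bounds of the lemma follow.

To draw a scenario, give the root the state $0$ or $\bot$ with equal probability. Its gate for $0$ is the distinguished gate, which proves part 1. At a node in state $\bot$, all registers and children are $\bot$. At a node in state $z$, the top register of tower $z$ gets its state of weight 3, and the stages of that tower are drawn in turn. The other towers are $\bot$ throughout. If bottom bank $i$ of tower $z$ receives the letter $z'$, we set $(I_i,J_i)=(z,z')$. If it receives $\bot$, both are $\bot$. The subtrees are then drawn independently.

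Equation (1) can fail only at a leaf whose state is not $\bot$. By (4), a node not in state $\bot$ has on average $6\rho^K\le6^{-2c}$ children not in state $\bot$. The expected number of such leaves is therefore at most $(n/6)^{-2c}\le n^{-c}$. This proves part 2.

*Proof of part 3.* Order the gates so that subtrees precede their parent node, lower stages of a tower precede higher ones, and gates within a stage appear by increasing position $j$. The placement of gates that are always idle is immaterial.

Let $v$ have position $j$ in some stage, and condition on the choices that lead to the output state $Y$ of that stage. Then $\zeta_v=0$ unless $|Y|=2$ and $v$ lies in one of the two selected chains, so assume this is the case.

Say that a gate is *below* the stage if it belongs to $R'$ or its helpers, to a lower part of the same tower, or to a subtree of the current node. Condition also on all choices made neither in the stage nor below it. By the triangle inequality, it is enough to prove the bound under this conditioning. Now $L_v$ is determined by the types of the later gates in the same stage.

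Given $b$, the reserve decision and all the other coins of the stage, $\zeta_v$ has mean zero. If $w$ is not below the stage, then $\hat y_w$ is determined by $b$, and every term of the sum vanishes. The same observation gives

$$\mathbf E\big[\zeta_v[L_v=L]\big]=0\quad\text{for every }L. \tag{6}$$

Now let $w$ be below the stage. We claim that

$$\Pr[\hat y_w=1\mid b,\text{ the reserve decision, the coins}]=\kappa u \tag{7}$$

for a constant $\kappa\in[0,1/3]$ that does not depend on those choices.

By (2) and (4), a bank lying $i$ stages beneath $R'$ is a uniform letter with probability $\rho^iu/3$, and is $\bot$ otherwise. The gate $w$ is associated with one such bank, in the following sense: given everything drawn down to that bank's register, the law of $\hat y_w$ depends only on the state of that bank, and $\hat y_w=0$ in state $\bot$. There are three cases.

- Helpers and bottom-register gates are functions of one bank.
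- A chain gate depends on one bank and on the value of $b$ in its own stage, which has the same law for weights 2 and 3.
- A subtree is drawn from the state of its root, which is a function of one bottom bank.

This proves (7).

It remains to examine $u$. The gate $v$ is active exactly when $b\le j$. Conditional on the coins at positions $j,\dots,B$, the expectation of $[b\le j]\,\tilde u$ is

$$\frac{1-\eta}{B}\Big(2(j-1)(1-\beta)+2(1-F_j)\Big)+\eta\Big(\frac52+\theta\sum_{i\ge j}(F_i-\beta)\Big).$$

By the choice of $\theta$, the two occurrences of $F_j$ cancel. The expression therefore does not depend on the coin of $v$. When $b\le j$, the list $L_v$ is a function of the coins at positions $j,\dots,B$ other than that of $v$. Hence

$$\mathbf E\big[\zeta_v\,\tilde u\,[L_v=L]\big]=0\quad\text{for every }L.$$

By (7), the terms with $y=1$ thus sum to at most $\kappa\,\mathbf E|u-\tilde u|$. By (6), the terms with $y=0$ have the same absolute values. Part 3 now follows from (5). ∎

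We return to the theorem. Choose the seeds independently and uniformly. To turn a scenario into a description, draw the block of an idle gate $v$ from $\mathrm{Idle}_{\sigma_v}$. Draw the block of an active gate from $\mathrm{Active}_{\sigma_v}$, conditioned on firing or not as its type requires.

Consider the following experiment. Generate $q$ independent descriptions in this way. For each, choose a uniform gate $w$ and label $p(w)$ with $1-\hat y_w$. Run the predictor with $\epsilon=1/(10V)$, stopping it and its hypothesis at their time bounds. Finally, generate a test description. The experiment *succeeds* if the hypothesis gives the intended label of the distinguished gate. All size parameters are at most $n^3$, as required.

By part 2 of Lemma 6, with probability $1-o(1)$ all these labels agree with the target program. A hypothesis with error at most $\epsilon$ has error at most $1/10$ on the distinguished gate. The experiment therefore succeeds with probability at least $4/5-o(1)$.

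Let experiment $i$ be the same, except that the first $i$ gates in the order of Lemma 6 receive null blocks. In experiment $V$ the test description is independent of its label, so the success probability is $1/2$.

Let $v$ be the $i$-th gate. In experiment $i-1$, each example depends on its scenario only through $\hat y_w$, $L_v$ and the type of $v$. Whenever $v$ is active, redraw its type, making it firing with probability $\alpha$ independently of everything else. The statistical distance this introduces in one example is at most the sum in part 3 of Lemma 6.

After this change, the blocks of $v$ are unconditioned samples from $\mathrm{Idle}_{\sigma_v}$ or $\mathrm{Active}_{\sigma_v}$, and $\sigma_v$ is used nowhere else. All other random choices can be fixed in a circuit. Lemma 5 therefore lets us replace these blocks by null ones, which gives experiment $i$.

Consecutive success probabilities thus differ by $O(q^2/n^c)$. The total difference is $O(Vq^2/n^c)=o(1)$, a contradiction. ∎

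The proof applies to any choice of labeled goal that is independent of the description. It does need the labels to be spread over different descriptions. A violation of a clause with four recursive literals is witnessed by at most five goals, and five uniform goals hit such a witness with probability at least $V^{-5}$. The algorithm of Theorem 2 therefore learns the class of Theorem 4 from five labels per description.

## 5. DNF-Equivalence for Complete Examples

Theorems 2 and 3 leave open the case of many long clauses, and the case of loops. We now show that both are exactly as hard as DNF.

### 5.1 Programs That Loop

**Theorem 7** *If either of the following classes of depth-1 determinate programs of arity 2 is predictable from complete examples, then DNF is polynomially predictable:*

1. *programs with one linear recursive clause and one nonrecursive clause;*
2. *programs with one clause and any number of recursive literals.*

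**Proof:** Let the target DNF have terms $t_1,\dots,t_r$. We use constants $c_1,\dots,c_r$, with indices taken modulo $r$.

For the first class we close the chain in Theorem 5 of Cohen (1995b) into a cycle. The database contains $succ(c_j,c_{j+1})$ for all $j$. The description of an assignment contains $ok_{i,\lambda}(c_j)$ whenever $j\ne i$ or the literal $\lambda$ is true. The program is

$$p(Y)\leftarrow succ(Y,Z)\wedge p(Z),\qquad\qquad p(Y)\leftarrow\bigwedge_i\bigwedge_{\lambda\in t_i}ok_{i,\lambda}(Y).$$

For the second class the database is $\{p(done)\}$. The description contains $next_{i,\lambda}(c_j,c_{j+1})$ if $j=i$ and $\lambda$ is false, and contains $next_{i,\lambda}(c_j,done)$ otherwise. The program is

$$p(Y)\leftarrow\bigwedge_i\bigwedge_{\lambda\in t_i}\big(next_{i,\lambda}(Y,Z_{i,\lambda})\wedge p(Z_{i,\lambda})\big).$$

In both cases $p(c_j)$ is derivable at once if $t_j$ is true, and otherwise exactly when $p(c_{j+1})$ is. So all the goals $p(c_j)$ are true if the DNF is true, and none is true otherwise. A labeled assignment therefore determines a complete example, and a prediction of $M(D)$ gives a prediction for the DNF. ∎

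### 5.2 An Upper Bound for All Programs

**Theorem 8** *If DNF is polynomially predictable, then for every constant $k$ the class of all $k$-local programs is predictable from complete examples.*

It is not enough to learn $\phi$ on the vectors $x(D,g,M(D))$, since the useless clause $p(X)\leftarrow p(X)$ fits those perfectly. We will instead rebuild $M(D)$ from the empty set. The difficulty is that a label says whether a goal is eventually derived, and not whether it is derived in the next step. Only the negative labels carry over to a single step.

**Proof:** We begin with two lemmas. For a distribution $\mu$ and a boolean function $h$, write $\mu(h)$ for the probability that $h=1$.

**Lemma 9** *Assume DNF is polynomially predictable. For all $N$, $r$ and $\gamma>0$ there is $\tau\ge1/\mathrm{poly}(N,r,1/\gamma)$ with the following property. Suppose $\mu^+,\mu^-$ are explicitly listed distributions on $\{0,1\}^N$, and some $r$-term DNF $\phi$ has $\mu^+(\phi)\ge\gamma$ and $\mu^-(\phi)=0$. Then one can find, in polynomial time and with probability at least $1-\delta$, a circuit $h$ of size $\mathrm{poly}(N,r,1/\gamma)$ such that $\mu^+(h)-\mu^-(h)\ge\tau$.*

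**Proof of lemma:** The formula $\Phi(x_1,\dots,x_t)=\bigvee_i\phi(x_i)$ is a DNF with $rt$ terms. Let $m(t)\geq 1$ be the number of examples needed to predict it with error and failure probability $1/10$. Since $m(t)$ is polynomial, some $t=\mathrm{poly}(N,r,1/\gamma)$ satisfies $m(t)(1-\gamma)^t\le1/10$.

Generate an example by tossing a fair coin. On heads, draw a tuple from $(\mu^+)^t$ and label it 1. On tails, draw it from $(\mu^-)^t$ and label it 0. With probability at least $9/10$, all $m(t)$ labels agree with $\Phi$.

Run the DNF predictor, enforcing its time bounds. With probability at least $4/5$ it returns a hypothesis $H$ with error at most $1/10$ for $\Phi$. Such an $H$ predicts the coin with error at most $1/4$, so

$$(\mu^+)^t(H)-(\mu^-)^t(H)\ge1/2.$$

Choose a uniform position $i$. Fix the arguments of $H$ before $i$ by draws from $\mu^+$, and those after $i$ by draws from $\mu^-$. Let $h$ be the resulting function of the remaining argument. By telescoping, $\mu^+(h)-\mu^-(h)$ has expectation at least $1/(2t)$. It is at most 1, so it is at least $\tau=1/(4t)$ with probability at least $\tau$.

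Repeat the whole procedure $O(t\log(1/\delta))$ times, and keep the circuit with the largest difference. ∎

**Lemma 10** *Assume DNF is polynomially predictable. Let $S^+,S^-$ be multisets in $\{0,1\}^N$, let $\phi$ be an unknown $r$-term DNF that is false on all of $S^-$, and let $0<\xi<1$. In polynomial time and with probability at least $1-\delta$, one can find a circuit that*

1. *accepts at most $\xi|S^-|$ points of $S^-$, and*
2. *rejects at most $\xi|S^+|$ of the points of $S^+$ that satisfy $\phi$.*

*Its size is $\mathrm{poly}(N,r,1/\xi)$, independently of $|S^+|$ and $|S^-|$.*

**Proof of lemma:** If either multiset is empty, a constant circuit will do. Otherwise put $\gamma=\xi^2$, take $\tau$ from Lemma 9, and put $\omega=1+\tau/2$. Maintain a sum $f$ of circuits, initially zero. Let $W^+$ be the average of $\omega^{-f}$ over $S^+$, and let $W^-$ be the average of $\omega^{f}$ over $S^-$. Let $\mu^+$ and $\mu^-$ be the distributions proportional to these weights.

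In each round, run the algorithm of Lemma 9. If it finds $h$ with $\mu^+(h)-\mu^-(h)\ge\tau$, add $h$ to $f$. This multiplies $W^+W^-$ by

$$\big(1-(1-\omega^{-1})\mu^+(h)\big)\big(1+(\omega-1)\mu^-(h)\big)\le e^{-\tau^2/4},$$

where we used $1-\omega^{-1}\ge\tau/2-\tau^2/4$.

Stop when no such $h$ is found, or when $W^+W^-\le\gamma$. There are $O(\tau^{-2}\log(1/\gamma))$ rounds, and we divide the failure probability among them. In the first case Lemma 9 implies $\mu^+(\phi)<\gamma$. Since $W^+W^-\le1$ throughout, in either case

$$\mu^+(\phi)\,W^+W^-\le\gamma.$$

Accept $x$ when $\omega^{f(x)}\ge W^-/\xi$. This compares $f(x)$ with an integer threshold, so the circuit has the stated size. Part 1 is Markov's inequality. A rejected point has $\omega^{-f(x)}>\xi/W^-$. Hence the fraction of $S^+$ that satisfies $\phi$ and is rejected is at most $\mu^+(\phi)W^+W^-/\xi\le\xi$. ∎

Now let $\phi$ be the formula of Lemma 1 for the target, and put $\xi=\epsilon/(2V^2)$. Draw $m$ complete examples $(D_i,M_i)$. For each, maintain a set $Z_i$ of goals, initially empty. Call the example *live* while $Z_i\subseteq M_i$.

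Perform $V$ rounds. In round $j$, for each live example and each of its goals $g$, put $x(D_i,g,Z_i)$ in $S^+$ if $g\in M_i$, and in $S^-$ otherwise. For a live example, monotonicity gives

$$T_\phi(Z_i)\subseteq T_\phi(M_i)=M_i,$$

so $\phi$ is false on $S^-$. Obtain a circuit $h_j$ from Lemma 10, with failure probability $\delta/(2V)$. Then replace every $Z_i$ by

$$Z_i\cup\{g:h_j(x(D_i,g,Z_i))=1\}.$$

The hypothesis applies the same $V$ updates to a new description, starting from the empty set.

Call a live example *spoiled* in a round if $h_j$ makes either kind of error in Lemma 10 on one of its vectors. At most $\xi Vm$ examples are spoiled in each round. An example that is never spoiled stays live, and by induction its set contains $T_\phi^j(\emptyset)$ after round $j$. The least fixed point is reached within $V$ steps, so its final set is $M_i$. The hypothesis therefore errs on at most a fraction $\xi V^2=\epsilon/2$ of the sample.

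The hypothesis is described by $S$ bits, for a polynomial $S$ independent of $m$. Take $m=O((S+\log(1/\delta))/\epsilon^2)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every such hypothesis has true error within $\epsilon/2$ of its sample error. ∎

The programs of Theorem 7 are 2-local, so the two theorems combine as follows.

**Corollary 11** *Fix $a\ge2$, $d\ge1$ and $k\ge2$. Each of the following classes is predictable from complete examples if and only if DNF is polynomially predictable: the two classes of Theorem 7, all depth-$d$ determinate programs, and all $k$-local programs.*

A complete example can be assembled from a random description with $V$ membership queries. A predictor for DNF would therefore also make all these classes predictable from ordinary examples and membership queries.

## 6. Related Work

The closest earlier work on complete examples is that of De Raedt and Džeroski (1994), who learn clausal theories with bounded-size clauses from interpretations. Theorems 3 and 8 allow clauses of unbounded size, and require the hypothesis to compute the least model. Džeroski, Muggleton and Russell (1992) learn recursive determinate programs using queries and a restricted class of distributions. Lemma 1 follows their propositional encoding, and Theorem 3 uses the conversion of few-term DNF to CNF from Pitt and Valiant (1988). The query algorithms of Angluin, Frazier and Pitt (1992) and Khardon (1999) construct interpretations of their own, whereas our learners see only random descriptions.

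Intermediate labels are known to help in hierarchical learning (Rivest & Sloan, 1994) and in learning from chains of thought (Joshi et al., 2025). In those models the order of the steps is supplied. A least model supplies no order, and Theorem 7 shows that this matters.

The guarantee of Lemma 10 has the form of reliable learning. Kalai, Kanade and Mansour (2012) showed that reliable learning of conjunctions implies learning of DNF; here we need an implication in the other direction. The tuples in Lemma 9 come from multiple-instance learning (Auer, Long, & Srinivasan, 1998; Blum & Kalai, 1998). The potential $W^+W^-$ is that of RankBoost (Freund, Iyer, Schapire, & Singer, 2003).

Daniely and Vardi (2021) derive the hardness of DNF from local generators, and the encoding in Lemma 5 is in their style. Corollary 11 should thus be read as locating the difficulty of recursive programs, and not as evidence that they are easy. The hardness of DNF does not directly give Theorem 4, whose programs are learnable from complete examples.

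Sampled examples are related to learning with a restricted focus of attention (Ben-David & Dichterman, 1998). Our registers use threshold secret sharing (Shamir, 1979), and protecting a circuit from probes by sharing its values is due to Ishai, Sahai and Wagner (2003). Their circuits are supplied with hidden randomness. Lemma 6 is what allows our programs to do without it.

## 7. Summary

Table 1 compares the three kinds of examples. The column for ordinary examples is from Cohen (1995b).

| Programs | Ordinary | Sampled | Complete |
|---|---|---|---|
| Many clauses of bounded length | no | no (Thm. 4) | yes (Thm. 2) |
| Constantly many local clauses, loop-free | no | not settled here | yes (Thm. 3) |
| One linear determinate clause and a base clause | =DNF | =DNF | =DNF (Cor. 11) |
| One determinate clause with many calls | no | ≥DNF | =DNF (Cor. 11) |
| All constant-depth determinate or local programs | no | no (Thm. 4) | =DNF (Cor. 11) |

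Table 1: Predictability of recursive programs. "No" means hard under a cryptographic assumption, "=DNF" means equivalent to predicting DNF, and "≥DNF" means at least as hard as predicting DNF.

The two DNF lower bounds for sampled examples follow from the constructions of Theorem 7, in which every goal $p(c_j)$ carries the value of the formula. The matching upper bound in the third row is Cohen's.

## 8. Conclusions

When all goals of each description are labeled, unrestricted recursion over local or constant-depth determinate clauses is no harder to learn than a nonrecursive set of such clauses. Loop-free programs with few clauses become learnable outright.

Giving every goal an equal chance of being labeled is not a substitute. Assuming local generators, some programs are learnable when a few goals of the same description are labeled together, and hard when the labels come from different descriptions. This confirms a strong form of Cohen's suggestion about complete example sets.

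We have not determined the smallest constants for this separation. Our hard programs use four recursive literals per clause. They are hard with one label per description and easy with five, and the cases of two, three and four labels remain open.
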